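\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\e}{\mathbb{E}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\mrd}{\,\mathrm{d}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\giv}{\!\mid\!}

\title{Turning any adaptive experiment into an i.i.d.\ experiment:\\ a threshold at $\log N$ folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

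\begin{abstract}
Suppose that $N$ subjects are divided into $K$ folds and that each fold runs its own adaptive assignment algorithm. The algorithms may be deterministic, may fail to converge, and may depend on a subject's covariates in any measurable way. First, we show that hiding a fraction $O((\log N/K)^{1/3})$ of the outcomes turns the pooled data into an i.i.d.\ sample from a non-adaptive randomized experiment with a known propensity score, up to total variation distance $1/N$. This holds for every population distribution, so every procedure that is valid in such an experiment becomes valid after the adaptive one. For example, the pooled efficiency bound for the average treatment effect is attained with no convergence of the design and no nuisance rate conditions. Then we prove converses that apply to every way of processing the data. The order $(\log N/K)^{1/3}$ is optimal for $\log N\lesssim K\le N^{1/6}$, already for a two batch design that favors the leading arm. Moreover, $\log N$ is an all-or-nothing threshold: the fraction of the data that can be guaranteed to survive tends to one if $K/\log N\to\infty$ and to zero if $K/\log N\to0$.
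\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive experiment uses the outcomes of earlier subjects to decide how to treat later ones. The resulting observations are neither independent nor identically distributed, and most statistical methods lose their justification. The usual remedy is to repair those methods one at a time, under conditions on the assignment algorithm.

\citet{LO} carry out such a repair for double machine learning. They pool all batches and analyze them as a single experiment whose propensity score is the average of the batch propensities. Their oracle pooled estimators are at least as precise as any linear combination of per-batch estimates. To justify pooling under adaptivity, they split the subjects at the design stage into $K$ folds that do not share data. They also require the propensity scores in each fold to converge at rate $O_p(N^{-1/4})$ and the outcome regressions to converge at rate $o_p(N^{-1/4})$. The conclusion is a central limit theorem for estimators based on suitable linear orthogonal scores. Algorithms whose propensities do not converge, which include many bandit algorithms, are excluded.

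We ask whether the idea behind pooling can be made literally true. Can the pooled observations be turned into an i.i.d.\ sample from an ordinary randomized experiment, with almost no loss of data? If so, no method needs to be repaired. We find that design-stage splitting achieves this by itself, for arbitrary algorithms, and we determine how much splitting it takes.

After fixing notation in Section~\ref{sec:setup}, we give in Section~\ref{sec:oracle} a rule for masking outcomes. It produces an i.i.d.\ sample whenever an oracle supplies a lower bound on the pooled propensity score. Section~\ref{sec:feasible} replaces the oracle with a few held-out folds. The resulting procedure, Algorithm~\ref{alg:main}, is the same for all designs and has a finite sample guarantee under every population distribution. Section~\ref{sec:lower} shows that no other procedure does substantially better, even one that knows the design and may alter or synthesize observations.

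To summarize these results, let $y^*(N,K)$ be the largest fraction of the outcomes that can be retained in such a conversion, for the worst design with $K$ folds. For large $N$ and $K\le N^{1/6}$ we prove that
\begin{equation}\label{eq:summary}
1-y^*(N,K)\asymp\min\Bigl\{1,\Bigl(\frac{\log N}{K}\Bigr)^{1/3}\Bigr\}
\qquad\text{and}\qquad
y^*(N,K)\le 20\Bigl(\frac NK\Bigr)^{-1/(2K+3)}.
\end{equation}
With many more than $\log N$ folds, nearly everything can be kept. With many fewer, there is a simple design for which nearly everything must be thrown away.

\subsection{Related work}

One line of work handles non-convergent designs by reweighting or studentizing a particular estimator \citep{ZJM,Hadad,Zhan}. These methods need lower bounds on the individual assignment probabilities. Another line recovers classical asymptotics when the design stabilizes \citep{LaiWei,HHK,LO,Replicable,Shen}. Within it, \citet{ZvdL} need only the average propensity to converge, together with entropy conditions. \citet{Armstrong} and \citet{LiSL} give efficiency bounds for general sequential designs, and the latter authors express their bound through the expected average propensity and construct particular designs that attain it. \citet{HP} describe limit experiments for batched designs. Sequential sample splitting into two parallel histories is used by \citet{Leiner} for variance estimation. We are not aware of an earlier result that extracts an i.i.d.\ sample of nearly full size from non-convergent designs, or of a lower bound for that task.

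Several of our ingredients are classical. The notion of conversion is a variant of the comparison of experiments of \citet{LeCam}. Without covariates, the successive outcomes on each arm of an adaptive experiment form i.i.d.\ sequences \citep{MelfiPage}. Our masking rule is a version of this fact for continuous covariates. It adapts the time change theorem for point processes \citep{Meyer,VJS} and Poisson approximation by compensators \citep{Brown}. It differs from rejection sampling of logged data, as in \citet{Replay}, which works one subject at a time and needs each subject to have a positive probability of the desired treatment. The lower confidence bound in Algorithm~\ref{alg:main} has the form proposed by \citet{Anderson}. The new results are Theorems~\ref{thm:upper}, \ref{thm:nothing} and~\ref{thm:cuberoot}.

\section{Setup and notation}\label{sec:setup}

There are $N=KM\ge2$ subjects in $K$ folds of size $M$. Subject $i$ of fold $k$ has covariates $X_{ki}\in\cx=\mathbb R^d$ and real potential outcomes $Y_{ki}(0),Y_{ki}(1)$. The subject receives treatment $Z_{ki}\in\{0,1\}$ and produces the \emph{record} $W_{ki}=(X_{ki},Z_{ki},Y_{ki}(Z_{ki}))$.

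\begin{assumption}[Sampling]\label{assump:dgp}
The vectors $(X_{ki},Y_{ki}(0),Y_{ki}(1))$ are i.i.d.\ from a distribution $P$, with covariate marginal $P^X$.
\end{assumption}

We assume this throughout and place no restriction on $P$. A propensity score is a measurable function $e(z\giv x)\ge0$ with $e(0\giv x)+e(1\giv x)=1$.

\begin{definition}[Split adaptive design]\label{def:design}
In a \textbf{$K$-fold design}, fold $k$ has a random seed $\omega_k$, and its $i$th subject has a propensity score $e_{ki}(z\giv x)$ that is a jointly measurable function of $x$, $\omega_k$ and $W_{k1},\dots,W_{k,i-1}$. Treatments are $Z_{ki}=\indic\{U_{ki}\le e_{ki}(1\giv X_{ki})\}$, where the $U_{ki}$ are uniform on $(0,1)$. The seeds, the $U_{ki}$ and the subjects are mutually independent, and the laws of the seeds do not depend on $P$. The \textbf{log} consists of all seeds, records and functions $e_{ki}$.
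\end{definition}

The folds may run concurrently and may use different algorithms. In a batch design, $e_{ki}$ changes only at batch boundaries. The definition also covers fully sequential bandit algorithms, sequential covariate balancing, and deterministic rules. It does not let a propensity score depend on the covariates of subjects who have yet to be assigned. The algorithm of \citet{LO} therefore qualifies once its design objective is averaged over earlier covariates in place of those of the current batch.

The pooled propensity scores of fold $k$ and of the whole experiment are
\[
\bar e_k=\frac1M\sum_{i=1}^Me_{ki}\qquad\text{and}\qquad \bar e=\frac1K\sum_{k=1}^K\bar e_k .
\]

\subsection{Conversions and their yield}

A \emph{target} is a measurable function $q(z\giv x)\ge0$ with $q(0\giv x)+q(1\giv x)\le1$. Put $q(\star\giv x)=1-q(0\giv x)-q(1\giv x)$. Let $P_q$ be the law of $(X,Z,Y(Z))$ when a subject is drawn from $P$, the label $Z\in\{0,1,\star\}$ is drawn from $q(\cdot\giv X)$, and $Y(\star)=\star$. A record with $Z=\star$ is \emph{masked}. Thus $P_q^n$ describes a non-adaptive randomized experiment on $n$ subjects, with known assignment probabilities and a third arm whose outcomes are not recorded.

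\begin{definition}[Conversion]\label{def:conversion}
A \textbf{conversion} for a given design is a randomized map, not depending on $P$, from the log to an \textbf{output} $(n,q,\tilde W_1,\dots,\tilde W_n)$, where $0\le n\le N$ and $q$ is a target (indexed measurably by a point of a standard Borel space). Its \textbf{ideal law} gives $(n,q)$ its actual distribution and then draws the records from $P_q^n$. The conversion has \textbf{error} $\alpha$ and \textbf{yield} $y$ if, for every $P$,
\begin{enumerate}
\item the actual and ideal laws of the output are within total variation distance $\alpha$, and
\item with probability at least $1-\alpha$,
\begin{equation}\label{eq:yield}
\frac nN\int\bigl(q(0\giv x)+q(1\giv x)\bigr)\mrd P^X(x)\ge y .
\end{equation}
\end{enumerate}
\end{definition}

The left side of~\eqref{eq:yield} is the expected number of visible outcomes under $P_q^n$, divided by $N$. We let $y^*(N,K)$ be the supremum of the $y$ such that every $K$-fold design on $N$ subjects has a conversion with error $1/10$ and yield $y$.

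A conversion transfers guarantees directly. Suppose that a procedure takes $(n,q)$ and a sample from $P_q^n$, and fails with probability at most $\alpha'$ for each fixed $(n,q)$. Applied to the output of a conversion, it fails with probability at most $\alpha'+\alpha$. This covers, for instance, randomization tests, confidence bands, generalization bounds for learned policies, and conformal prediction sets for counterfactuals \citep{LeiCandes}.

\section{Oracle conversion with a known target}\label{sec:oracle}

Here we ignore the folds. Consider one sequence of $\bar n$ subjects whose propensity scores $e_1,\dots,e_{\bar n}$ depend on a seed and on earlier records. Fix a nonrandom target $q$, an integer $n$, and a number $h$ with $n\le h\le\bar n$. The \textbf{masking rule} has three steps.

\begin{enumerate}
\item Draw independent standard exponential variables $\xi_1,\xi_2,\dots$. Give subject $i$ the artificial arrival time $\tau_i=\xi_1+\dots+\xi_i$, and let $\nu=\#\{i:\tau_i\le h\}$. If $\nu\notin[n,\bar n]$, mask the first $n$ records, release them, and stop.
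\item For each $i\le\nu$, leave record $i$ intact if
\begin{equation}\label{eq:rule}
\sum_{l\le i}\xi_l\,e_l(Z_i\giv X_i)\le h\,q(Z_i\giv X_i),
\end{equation}
and otherwise replace it by $(X_i,\star,\star)$.
\item Release $n$ of these $\nu$ records, sampled without replacement and listed in random order.
\end{enumerate}

The left side of~\eqref{eq:rule} is the reading of a clock attached to the pair $(z,x)=(Z_i,X_i)$. For $t\in(\tau_{i-1},\tau_i]$, with $\tau_0=0$, write $e_{(t)}=e_i$, and define the clocks
\[
A_t(z\giv x)=\int_0^te_{(u)}(z\giv x)\mrd u .
\]
To define them for all $t$, we extend the sequence with fictitious subjects having propensity $1/2$. Each clock runs at the rate at which the design offers treatment $z$ to subjects with covariate $x$, and outcomes are kept until it reaches the quota $hq(z\giv x)$. The design controls when each quota is filled. As long as all are filled, the unordered records do not reveal when that happened.

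\begin{proposition}[Oracle conversion]\label{prop:oracle}
The law of the released records is within total variation distance
\[
\Pr\bigl(\nu\notin[n,\bar n]\bigr)+2\sum_{z\in\{0,1\}}\int\e\bigl[(hq(z\giv x)-A_h(z\giv x))_+\bigr]\mrd P^X(x)
\]
of $P_q^n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:oracle}.
\end{proof}

The bound involves only cumulative propensities, so individual ones may equal $0$ or $1$. It also involves the clocks one $x$ at a time, which is why we will need no entropy conditions.

\section{Feasible conversion in split adaptive experiments}\label{sec:feasible}

To use Proposition~\ref{prop:oracle} we need a target that lies just below the pooled propensity score and is independent of the records to be masked. Splitting supplies one: we learn the target from a few randomly chosen folds and then set those folds aside. For a set $\mathcal J$ of folds, let $S_{\mathcal J}(u;z,x)$ be the proportion of $k\in\mathcal J$ with $\bar e_k(z\giv x)>u$.

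\begin{algorithm}[h]
\caption{Conversion of a $K$-fold design}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The log, and a tolerance $\eta\in(0,1/16]$
\STATE Set $J=\lceil\eta K\rceil$, \ $n=(K-2J)M$, \ $\bar n=(K-J)M$ \ and \ $h=(n+\bar n)/2$
\STATE Put the folds in uniformly random order. Call the first $J$ the pilot folds, the next $K-2J$ the main folds, and the last $J$ the reserve folds
\STATE Set $\check e(z\giv x)=\int_0^1\bigl(S_{\rm pilot}(u;z,x)-2\eta\bigr)_+\mrd u$
\STATE Set $q=h^{-1}\bigl(n\check e-\sqrt{8n\check e\log N}\bigr)_+$
\STATE Concatenate the main folds and then the reserve folds, keeping the order within each fold
\STATE Apply the masking rule to this sequence, and output $(n,q)$ with the released records
\end{algorithmic}
\end{algorithm}

The function $\check e$ is the pooled propensity score of the pilot folds after their largest values have been replaced by zero. Since $q\le\check e$, the function $q$ is a target. The algorithm must be able to evaluate each logged propensity function at the observed covariates. It needs no other knowledge of the design.

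\begin{theorem}[Universal conversion]\label{thm:upper}
Let $\eta\le1/16$ satisfy $\eta^3K\ge2\log N$. For every $K$-fold design, Algorithm~\ref{alg:main} is a conversion with error $1/N$ and yield $1-13\eta$. Moreover, for each $(z,x)$, with probability at least $1-4N^{-3}$,
\begin{equation}\label{eq:pointwise}
\bar e\ \ge\ q\ \ge\ \frac nNq\ \ge\ (1-5\eta)\bar e-3\eta\max_k\bar e_k-\sqrt{\frac{8\bar e\log N}{N}},
\end{equation}
where all functions are evaluated at $(z,x)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:upper}.
\end{proof}

The choice $\eta=(2\log N/K)^{1/3}$ gives the order in~\eqref{eq:summary}. It balances the fraction $J/K$ spent on the pilot against a safety margin of order $\sqrt{\log N/J}$. By~\eqref{eq:pointwise}, a rarely used arm also suffers only a small relative loss, provided that $N\bar e\gg\log N$ and no fold uses it much more than the average.

We illustrate the theorem with the average treatment effect $\theta_0=\e[Y(1)-Y(0)]$. Let $m_0(z,x)$ and $v_0(z,x)$ be the conditional mean and variance of $Y(z)$ given $X=x$, and put
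\[
V(e)=\e\Bigl[\frac{v_0(1,X)}{e(1\giv X)}+\frac{v_0(0,X)}{e(0\giv X)}+\bigl(m_0(1,X)-m_0(0,X)-\theta_0\bigr)^2\Bigr].
\]

\begin{corollary}[Pooled efficiency without convergence or rates]\label{cor:ate}
Fix $\gamma>0$ and let $K/\log N\to\infty$. There is an estimator $\hat\theta$, computed from the output of Algorithm~\ref{alg:main}, with the following property. Let $P$ satisfy $\e[Y(0)^2+Y(1)^2]<\infty$ and $\e[v_0(0,X)+v_0(1,X)]>0$. Take any sequence of $K$-fold designs whose expected pooled propensities $\mu_N(z\giv x)=\e[\bar e(z\giv x)]$ are at least $\gamma$ for all $z$ and $x$. Then
\[
\sqrt{N/V(\mu_N)}\,(\hat\theta-\theta_0)\to\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:ate}.
\end{proof}

The quantity $V(\mu_N)$ is the pooled variance of \citet{LO}, evaluated at the expected pooled propensity. For designs whose individual propensities are bounded away from zero, \citet[Theorem 1]{LiSL} show that no locally unbiased estimator has variance below $V(\mu_N)/N$. Compared with \citet{LO}, the corollary needs more folds. In exchange it drops convergence of the design, overlap within each batch, and all rate conditions.

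\section{The number of folds that is necessary}\label{sec:lower}

Definition~\ref{def:conversion} lets a conversion exploit the design and release records that were never observed. The second freedom turns out to be useless. The reason is a birthday argument of the kind used for sample amplification \citep{Axelrod}.

\begin{lemma}[Conversions are subsamples]\label{lemma:subsample}
Under $P$, let $X$ be uniform on a finite set, and let $Y(0)$ and $Y(1)$ be conditionally independent given $X$, with non-atomic conditional laws. For any design and any conversion with error $\alpha$, with probability at least $1-\alpha$ the unmasked output records are distinct records of the log.
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:subsample}.
\end{proof}

Our first converse uses a safety rule. Call a record \emph{adverse} if it is treated and has outcome at most $\delta$. The \textbf{stopping design} treats every subject, unless the subject's fold already contains an adverse record with the same covariate value.

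\begin{theorem}[Few folds leave almost nothing]\label{thm:nothing}
For any $K$ and $M$, take the stopping design with $\delta=M^{-1/(2K+3)}$. No conversion with error $1/10$ has yield $20\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:nothing}.
\end{proof}

For fixed $K$ the yield is therefore polynomially small in $N$. The stopping design is fully sequential and deterministic. Our second converse shows that a much milder design already forces the loss in Theorem~\ref{thm:upper}.

In the \textbf{leader design}, the first $\lfloor M/2\rfloor$ subjects of each fold form a batch with propensity $1/2$. The rest form a second batch. For each $x$, sum $(2Z-1)Y$ over the fold's first batch subjects with covariate $x$. The second batch treatment probability at $x$ is $3/4$, $1/2$ or $1/4$ according as this sum is positive, zero or negative.

\begin{theorem}[The cube root is optimal]\label{thm:cuberoot}
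There are absolute constants $c_0>0$ and $K_0$ such that the following holds whenever $K_0\le K\le N^{1/6}$. For the leader design, no conversion with error $1/10$ has yield
\[
1-c_0\min\bigl\{1,(\log N/K)^{1/3}\bigr\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:cuberoot}.
\end{proof}

Here is the idea of the proof. Take about $N/K$ strata, each with its own unknown effect. If only a fraction $\eta$ of the data is lost, then $q$ must track the pooled propensity. So $q$ locates each effect to within $O(\eta)$, which is $O(\eta\sqrt K)$ standard errors. On the other hand, the released records already account for all but a fraction $\eta$ of the information in the log. This forces the log-likelihood of $q$ to have curvature at least $-O(\eta)$ on the scale of standard errors. Such a likelihood misplaces the effect with probability $\exp(-O(\eta^3K))$. Some stratum will then be misplaced unless $\eta^3K\gtrsim\log N$.

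\begin{corollary}[Threshold at $\log N$ folds]\label{cor:threshold}
The relations~\eqref{eq:summary} hold with absolute constants for all sufficiently large $N$ and all $K\le N^{1/6}$ dividing $N$. Along any sequence with $N\to\infty$, we have $y^*(N,K)\to1$ if and only if $K/\log N\to\infty$, and $y^*(N,K)\to0$ if $K/\log N\to0$.
\end{corollary}
\begin{proof}
Put $\eta=(2\log N/K)^{1/3}$. Then $y^*\ge1-16\eta$, by Theorem~\ref{thm:upper} if $\eta\le1/16$ and because $y^*\ge0$ otherwise. Theorem~\ref{thm:nothing} gives the second relation in~\eqref{eq:summary}. The lower bound on $1-y^*$ follows from Theorem~\ref{thm:cuberoot} when $K\ge K_0$, and from Theorem~\ref{thm:nothing} when $K<K_0$ and $N$ is large. The limits follow from these bounds.
\end{proof}

\section{Discussion}\label{sec:discussion}

Design-stage splitting was introduced to make cross-fitting valid. With somewhat more than $\log N$ folds it does much more: it lets the analyst remove the dependence altogether, whatever the algorithms and whatever the analysis to follow. The cost to a learning algorithm is moderate. If its expected regret on $M$ subjects is at most $CM^a$ with $a\le1$, the split experiment has regret at most $CK^{1-a}N^a$. With $K\asymp\log^2N$, this is larger by only a polylogarithmic factor.

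An investigator who is free to redesign the experiment has a simpler option, which is to let a small group of subjects determine the propensities for everyone else. The remaining data are then non-adaptive by construction. Our results concern the harder case in which every outcome may have influenced later assignments, as when each site of a trial runs its own algorithm.

We have not optimized constants, and those in Theorem~\ref{thm:upper} call for very many folds. Theorem~\ref{thm:cuberoot} shows that the slow decay in $K$ is a real cost of asking for a sample that serves all purposes at once. A single estimand may need far less. We do not know the limit of $y^*$ when $K/\log N$ tends to a positive constant, or the exact order of $1-y^*$ when $K>N^{1/6}$. It also remains open whether a similar conversion exists for designs that inspect all covariates of a batch before assigning it, such as matched pairs.

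\appendix

\section{Technical lemmas}\label{app:lemmas}

\begin{lemma}\label{lemma:tails}
The following inequalities hold.
\begin{enumerate}
\item[(a)] The average of $J$ variables in $[0,1]$, either independent or sampled without replacement from a finite list, differs from its mean by more than $\eta$ with probability at most $2e^{-2J\eta^2}$.
\item[(b)] If $\nu$ is Poisson with mean $h$, then $\Pr(|\nu-h|\ge t)\le2e^{-t^2/(2h+2t)}$.
\item[(c)] If $T$ is binomial, then $\Pr(T\le\e T/2)\le e^{-\e T/8}$. If also $\e T\le b$ and $\eta\le1$, then $\Pr(|T-\e T|>\eta b)\le2e^{-\eta^2b/3}$.
\item[(d)] If $T_1,\dots,T_K\ge0$ are independent with $\e e^{T_k}\le e^6$, and $\eta\le1$, then $\Pr(|\sum_k(T_k-\e T_k)|>\eta K)\le2e^{-c\eta^2K}$ for an absolute constant $c>0$.
\item[(e)] If $T_1,T_2,\dots$ are cell counts of a multinomial vector, then $\Pr(T_j\le a\text{ for all }j)\le\prod_j\Pr(T_j\le a)$.
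\item[(f)] If $\xi_i$ are independent standard exponentials, $w_i\in[0,1]$ and $\sum_iw_i\ge B\ge0$, then $\Pr(\sum_iw_i\xi_i<B-\sqrt{2BL})\le e^{-L}$ for $L>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is due to \citet{Hoeffding} and part (e) to \citet{Mallows}. Parts (b) to (d) are the Chernoff and Bernstein inequalities; see \citet[Chapter 2]{Vershynin}. For (f), assume $B>0$ and shrink the weights so that they sum to $B$. Since $\e e^{-\lambda w\xi}=(1+\lambda w)^{-1}\le e^{-\lambda w+\lambda^2w/2}$ for $\lambda\ge0$ and $w\in[0,1]$, Markov's inequality with $\lambda=\sqrt{2L/B}$ gives the claim.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:oracle}: oracle conversion}\label{proof:oracle}

Apply step 2 of the masking rule to all $\nu$ subjects arriving by time $h$, including fictitious ones if $\nu>\bar n$. A subject arriving at time $t$ with covariate $x$ receives the label $z\in\{0,1\}$ with probability
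\[
r_t(z\giv x)=e_{(t)}(z\giv x)\,\indic\{A_t(z\giv x)\le hq(z\giv x)\},
\]
and the label $\star$ with the remaining probability $r_t(\star\giv x)$. Put $\Delta(z\giv x)=(hq(z\giv x)-A_h(z\giv x))_+$ and $\Delta(x)=\Delta(0\giv x)+\Delta(1\giv x)$. Because $A_t$ has derivative $e_{(t)}$,
\begin{equation}\label{eq:totals}
\int_0^hr_t(z\giv x)\mrd t=hq(z\giv x)-\Delta(z\giv x),\qquad
\int_0^hr_t(\star\giv x)\mrd t=hq(\star\giv x)+\Delta(x).
\end{equation}

We modify the collection of records in two ways. First, delete a masked record $i$ if $\int_0^{\tau_i}r_t(\star\giv X_i)\mrd t>hq(\star\giv X_i)$. Call the remaining collection $\Xi_0$. Its labels have rates $r'_t$, which equal $r_t$ on $\{0,1\}$ and satisfy $\int_0^hr'_t(\star\giv x)\mrd t=hq(\star\giv x)$. Second, conditionally on everything so far, add a Poisson process of new records with intensity
\[
\Delta(z\giv x)\,P^X(\mathrm dx)\,\Pr(Y(z)\in\mathrm dy\mid X=x),\qquad z\in\{0,1\}.
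\]
Call the result $\Xi$. By~\eqref{eq:totals}, the expected numbers of deletions and of additions both equal $\e\int\Delta\mrd P^X$.

We claim that $\Xi$ is a Poisson process with intensity $hP_q$. Fix a measurable function $f\ge0$ on records and define
\[
\phi(z,x)=\e\bigl[1-e^{-f(x,z,Y(z))}\mid X=x\bigr],\qquad
g(t)=\sum_{z\in\{0,1,\star\}}\int r'_t(z\giv x)\phi(z,x)\mrd P^X(x).
\]
Condition on the seed and on the first $i-1$ records and arrival times, and suppose that $\tau_{i-1}=\tau<h$. Until the next arrival, $g$ is a known function of $t$. Let $f_i$ be the value of $f$ at record $i$ after masking, with $f_i=0$ if that record is deleted or $\tau_i>h$. Given also $\tau_i=t\le h$, the mean of $e^{-f_i}$ is $1-g(t)$. Hence the conditional mean of $\exp\{\int_\tau^{\min(\tau_i,h)}g-f_i\}$ is
\[
\int_\tau^h(1-g(t))\,e^{-\int_\tau^t(1-g)}\mrd t+e^{-\int_\tau^h(1-g)}=1 .
\]
The partial products of these factors form a martingale bounded by $e^h$, and $\nu$ is finite. Therefore
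\begin{equation}\label{eq:mart}
\e\exp\Bigl\{G_0-\sum_{w\in\Xi_0}f(w)\Bigr\}=1,\qquad\text{where }G_0=\int_0^hg(t)\mrd t .
\end{equation}
The added records have conditional Laplace functional $e^{-G_1}$, where $G_1=\sum_{z\in\{0,1\}}\int\Delta(z\giv x)\phi(z,x)\mrd P^X(x)$. By~\eqref{eq:totals} and the choice of $r'_t(\star\giv x)$, the sum $G_0+G_1$ equals the constant $h\int(1-e^{-f})\mrd P_q$. So~\eqref{eq:mart} gives
\[
\e\exp\Bigl\{-\sum_{w\in\Xi}f(w)\Bigr\}=\e\exp\Bigl\{-G_1-\sum_{w\in\Xi_0}f(w)\Bigr\}=\exp\Bigl\{-h\int(1-e^{-f})\mrd P_q\Bigr\},
\]
which proves the claim.

If $\Xi$ has at least $n$ points, sample $n$ of them without replacement in random order. Otherwise draw afresh from $P_q^n$. The resulting sample has law exactly $P_q^n$. It can be coupled to equal the released records whenever $\nu\in[n,\bar n]$ and nothing was deleted or added. Markov's inequality bounds the probability of a deletion or addition by $2\,\e\int\Delta\mrd P^X$. \qed

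\subsection{Proof of Theorem~\ref{thm:upper}: universal conversion}\label{proof:upper}

The hypotheses give $\eta K\ge512\log N\ge4$ and $N\ge K\ge 64$. Hence $J\le5\eta K/4$ and $K-2J\ge J$.

\emph{The target.} Fix $(z,x)$, suppress it from the notation, and condition on the log. The pilot folds and the main folds are each a uniformly random set of at least $J$ folds. As $u$ varies, the set $\{k:\bar e_k>u\}$ takes at most $K$ nonempty values. Since $e^{-2J\eta^2}\le N^{-4}$, Lemma~\ref{lemma:tails}(a) shows that the event
\[
E(z,x)=\Bigl\{\sup_u|S_{\rm pilot}(u)-S_{\rm all}(u)|\le\eta,\ \ \sup_u|S_{\rm main}(u)-S_{\rm all}(u)|\le\eta\Bigr\}
\]
has probability at least $1-4KN^{-4}$. The integral of $S_{\mathcal J}$ over $[0,1]$ is the average of $\bar e_k$ over $\mathcal J$. So, on $E(z,x)$,
\begin{equation}\label{eq:check}
\bar e-3\eta\max_k\bar e_k\le\check e\le\bar e\qquad\text{and}\qquad n\check e\le\sum_{i\le n}e_i,
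\end{equation}
where $e_1,\dots,e_n$ are the propensities of the main folds in concatenated order.

\emph{The error.} Condition on the order of the folds and on the logs of the pilot folds. Then $q$ is fixed. The other folds are independent of the pilot folds, and their concatenation is a sequence of the kind considered in Section~\ref{sec:oracle}. The total variation distance in Definition~\ref{def:conversion} is therefore at most the unconditional expectation of the bound in Proposition~\ref{prop:oracle}.

Lemma~\ref{lemma:tails}(b) with $t=JM/2$ gives
\[
\Pr(\nu\notin[n,\bar n])\le2e^{-J^2M^2/(8N)}\le2e^{-\eta^2K/8}\le2e^{-2\eta^3K}\le2N^{-4}.
\]
The $\xi_i$ are independent of the log and of the order of the folds. So on $E(z,x)$, the second part of~\eqref{eq:check} and Lemma~\ref{lemma:tails}(f) with $L=4\log N$ show that $A_{\tau_n}<hq$ has conditional probability at most $N^{-4}$. Also $A_h\ge A_{\tau_n}$ when $\nu\ge n$. Since $hq\le N$,
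\[
\e(hq-A_h)_+\le N(4K+3)N^{-4}\le7N^{-2}.
\]
The total variation distance is thus at most $2N^{-4}+28N^{-2}\le1/N$.

\emph{The yield.} Because $n\le h\le N$ and $(n/N)^2\ge1-4J/K\ge1-5\eta$,
\[
\frac nNq\ge(1-5\eta)\check e-\sqrt{8\check e\log N/N}.
\]
Together with $q\le\check e$ and~\eqref{eq:check}, this proves~\eqref{eq:pointwise} on $E(z,x)$. The square root in~\eqref{eq:pointwise} is at most $2\eta^{3/2}\le\eta/2$. Summing over $z$ gives $(n/N)(q(0\giv x)+q(1\giv x))\ge1-12\eta$ on $E(0,x)\cap E(1,x)$. The set of $x$ for which this event fails has expected $P^X$-measure at most $8N^{-3}$. With probability at least $1-1/N$ its measure is at most $8N^{-2}\le\eta$, and then~\eqref{eq:yield} holds with $y=1-13\eta$. \qed

\subsection{Proof of Corollary~\ref{cor:ate}: pooled efficiency}\label{proof:ate}

Run Algorithm~\ref{alg:main} with $\eta=(2\log N/K)^{1/3}\to0$. Let $q'(\cdot\giv x)=q(\cdot\giv x)$ where $q(0\giv x)$ and $q(1\giv x)$ are both at least $\gamma/2$, and let $q'(0\giv x)=q'(1\giv x)=1/2$ elsewhere.

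The folds are independent, so Lemma~\ref{lemma:tails}(a) gives $\Pr(|\bar e-\mu_N|>\eta)\le2N^{-4}$ at each $(z,x)$. Let $\mathcal B$ be the set of $x$ with $\max_z|q-\mu_N|>10\eta$. By~\eqref{eq:pointwise}, $\e P^X(\mathcal B)\le12N^{-3}$, and so $P^X(\mathcal B)\le N^{-2}$ with probability tending to one. For large $N$ we have $q'=q$ off $\mathcal B$, and then $\tv(P_q^n,P_{q'}^n)\le1/N$. By Theorem~\ref{thm:upper}, it suffices to prove the limit for records drawn from $P_{q'}^n$, along any nonrandom sequence of targets with $P^X(\mathcal B)\le N^{-2}$.

Reserve the first $\lfloor\sqrt n\rfloor$ records for training, and accept each unmasked one with probability $\gamma/(2q'(Z\giv X))$. The accepted records with $Z=z$ form an i.i.d.\ sample from the law of $(X,Y(z))$, of a size that diverges in probability. By \citet{Stone}, there are nearest neighbor regression estimates that are consistent in $L^2(P^X)$ whenever the response has a finite second moment. Let $\hat m(z,\cdot)$ be such estimates, and let $\hat\theta$ be the average over the other records of
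\[
\hat m(1,X)-\hat m(0,X)+\sum_{z\in\{0,1\}}(2z-1)\frac{\indic\{Z=z\}}{q'(z\giv X)}\bigl(Y-\hat m(z,X)\bigr).
\]
Given the training data, replacing $\hat m$ by $m_0$ changes each summand by a variable of mean zero and variance $O(\sum_z\|\hat m(z,\cdot)-m_0(z,\cdot)\|^2)=o_p(1)$. It therefore changes $\hat\theta$ by $o_p(N^{-1/2})$. With $m_0$, the summands are i.i.d.\ with mean $\theta_0$ and variance $V(q')$. They are dominated by a square integrable variable that does not depend on $N$, so the Lindeberg condition holds. Finally, $n/N\to1$, the variances $V(\mu_N)$ are bounded away from zero, and $V(q')-V(\mu_N)\to0$ because $\eta\to0$, $P^X(\mathcal B)\to0$ and $v_0$ is integrable. \qed

\subsection{Proof of Lemma~\ref{lemma:subsample}: conversions are subsamples}\label{proof:subsample}

For each support point $x$ and each $z$, draw a list $y_{xz1},\dots,y_{xzR}$ independently from the law of $Y(z)$ given $X=x$. Let $P^y$ be the population in which $X\sim P^X$, an index $r$ is uniform on $\{1,\dots,R\}$, and $Y(z)=y_{Xzr}$. Let $E_y$ be the event that the unmasked output records are distinct and all have the form $(x,z,y_{xzr})$. Under the ideal law for $P^y$, this event has probability at least $1-N^2/R$. Its actual probability is therefore at least $1-\alpha-N^2/R$.

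Now average over the lists, and fix one entry. If that entry is never observed, the output is the same as it would have been had the entry been $0$, with all other randomness unchanged. The latter output is independent of the entry, whose law is non-atomic. So, almost surely, no output record carries an unobserved entry. On $E_y$, the unmasked output records are then distinct records of the log.

With probability at least $1-N^2/R$, the $N$ subjects have distinct indices. Conditionally on this, they are i.i.d.\ from $P$. The event in the lemma thus has probability at least $1-\alpha-2N^2/R$ under $P$. Let $R\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:nothing}: few folds}\label{proof:nothing}

Yields cannot exceed one, so assume $\delta\le1/20$. Then $M\delta=\delta^{-(2K+2)}\ge20^4$. Let $X$ be uniform on $M$ points $x_1,\dots,x_M$, and let $Y(0),Y(1)$ be independent of each other and of $X$, and uniform on $[0,1]$. Write $q_{jz}=nq(z\giv x_j)/N\in[0,1]$ and $\rho_z=M^{-1}\sum_jq_{jz}$.

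The log has at most $K$ adverse records at each $x_j$. The $i$th subject of a fold is a control with probability at most $(i-1)\delta/M$, so the expected number of controls is at most $N\delta/2$. Suppose that a conversion has error $1/10$ and yield $20\delta$. By Markov's inequality and Lemma~\ref{lemma:subsample}, with probability at least $7/10$ its output satisfies all of the following:
\begin{enumerate}
\item[(i)] $\rho_0+\rho_1\ge20\delta$;
\item[(ii)] there are at most $5N\delta$ control records;
\item[(iii)] there are at most $K$ adverse records at each $x_j$.
\end{enumerate}
We show that this event has ideal probability at most $e^{-5}$, which contradicts the error bound. Condition on a pair $(n,q)$ satisfying (i).

If $\rho_0\ge10\delta$, the number of controls is binomial with mean at least $10N\delta$. By Lemma~\ref{lemma:tails}(c), (ii) has probability at most $e^{-10N\delta/8}\le e^{-5}$.

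Otherwise $\rho_1\ge10\delta$. Then $n\ge10N\delta\ge K+1$, and at least $5\delta M$ indices $j$ have $q_{j1}\ge5\delta$. At each of them, the number of adverse records is binomial with $n$ trials, success probability at most $1/2$, and mean $K\delta q_{j1}\ge\lambda:=5K\delta^2$. It exceeds $K$ with probability at least
\[
\binom n{K+1}\Bigl(\frac\lambda n\Bigr)^{K+1}\Bigl(1-\frac\lambda n\Bigr)^n\ge\Bigl(\frac\lambda{K+1}\Bigr)^{K+1}e^{-2\lambda}\ge\Bigl(\frac52\,\delta^2e^{-10\delta^2}\Bigr)^{K+1}\ge\delta^{2K+2}.
\]
By Lemma~\ref{lemma:tails}(e), (iii) has probability at most $\exp(-5M\delta^{2K+3})=e^{-5}$. \qed

\subsection{Proof of Theorem~\ref{thm:cuberoot}: the cube root}\label{proof:cuberoot}

Let $\eta=\eta_0\min\{1,(\log N/K)^{1/3}\}$. The absolute constant $\eta_0$ will be chosen small, and then $K_0$ will be chosen large. We will use the bounds
\begin{equation}\label{eq:eta}
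\eta^2K\ge\eta_0^2K^{1/3},\qquad \eta^3K\le\eta_0^3\log N,\qquad N\ge K^6 .
\end{equation}
Suppose that a conversion has error $1/10$ and yield $1-\eta/8$. We derive a contradiction in four steps, which proves the theorem with $c_0=\eta_0/8$.

\subsubsection*{Step 1: a prior and an averaging operation}

Put $D=\lfloor M/2\rfloor$, $b=N/D\in[2K,3K]$, $\sigma=b^{-1/2}$ and $H=\lfloor\sqrt b\rfloor$. Draw $\iota_1,\dots,\iota_D$ independently and uniformly from $\{-H,\dots,H\}$, and set $\beta_j=\sigma\iota_j\in[-1,1]$. Given $\iota$, let $X$ be uniform on $D$ points $x_1,\dots,x_D$, which we call strata. Given $X=x_j$, let the $Y(z)$ be independent and $\mathcal N((2z-1)\beta_j,1)$. In stratum $j$, the variable $(2Z-1)Y$ is then $\mathcal N(\beta_j,1)$ under either treatment.

For each value of $\iota$, couple the actual output with an ideal output so that they agree with probability at least $9/10$. Let $\Omega$ be the event that they agree, that the conclusion of Lemma~\ref{lemma:subsample} holds, and that~\eqref{eq:yield} holds with $y=1-\eta/8$. Then $\Pr(\Omega)\ge7/10$. For random variables $\phi_1,\dots,\phi_D$, write
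\[
\langle\phi_j\rangle=\e\Bigl[\indic_\Omega\,\frac1D\sum_{j=1}^D\phi_j\Bigr].
\]
This operation obeys two rules.
\begin{enumerate}
\item[(R1)] If $\phi_j\ge0$, then $\langle\phi_j\rangle\le\max_j\e\phi_j$.
\item[(R2)] Suppose that $|\phi_j|\le B$ and that, given some $\sigma$-algebra, the $\phi_j$ are independent with nonpositive means. Then $\langle\phi_j\rangle\le B/\sqrt D$.
\end{enumerate}
Rule (R2) holds because the average of the $\phi_j$ is at most the average of their conditionally centered versions, which has $L^2$ norm at most $B/\sqrt D$. If the $\phi_j$ depend only on $\iota$ and the output, then either rule may be applied under the ideal law, since the two outputs agree on $\Omega$.

\subsubsection*{Step 2: the target locates each effect}

Given $\iota$, the expected pooled treatment probability in stratum $j$ is $\mu(\beta_j)$, where
\[
\mu(\beta)=\frac12+\frac{M-D}{2M}\Bigl(\e\,\Phi\bigl(\beta\sqrt T\bigr)-\frac12\Bigr),\qquad T\sim\Bin(D,1/D),
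\]
and $\Phi$ is the standard normal distribution function. Since $\Pr(T=1)\ge1/e$, we have $\mu'\ge\Phi'(1)/(4e)\ge1/50$ on $[-1,1]$.

Let $N_{jz}$ and $\tilde N_{jz}$ count the records with $(X,Z)=(x_j,z)$ in the log and in the output. Let $N_j$ and $\tilde N_j$ be their sums over $z\in\{0,1\}$. Put $q_{jz}=nq(z\giv x_j)/N$ and $\ell_j=1-q_{j0}-q_{j1}\ge0$. Call stratum $j$ \emph{regular} if each of
\[
\frac{N_{j1}}b-\mu(\beta_j),\qquad\frac{N_{j0}}b-(1-\mu(\beta_j)),\qquad\frac{\tilde N_{j1}}b-q_{j1},\qquad\frac{\tilde N_{j0}}b-q_{j0}
\]
is at most $\eta$ in absolute value. Given $\iota$, each $N_{jz}$ is a sum of $K$ independent counts, each bounded by a $\Bin(M,1/D)$ variable of mean at most $3$. Under the ideal law and given $(\iota,n,q)$, the count $\tilde N_{jz}$ is binomial with mean $bq_{jz}$. By (R1) and Lemma~\ref{lemma:tails}(c,d), there is an absolute $c>0$ with $\langle\indic\{j\text{ is not regular}\}\rangle\le8e^{-c\eta^2K}$. Define
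\[
\varepsilon=17D^{-1/6}+8e^{-c\eta^2K}.
\]

Suppose that $\Omega$ holds, that $j$ is regular and that $\ell_j\le\eta$. Since $\tilde N_{jz}\le N_{jz}$, we have $q_{j1}\le\mu(\beta_j)+2\eta$ and $q_{j0}\le1-\mu(\beta_j)+2\eta$. It follows that
\begin{equation}\label{eq:good}
|q_{j1}-\mu(\beta_j)|\le3\eta,\qquad N_j-\tilde N_j\le5\eta b,\qquad\tilde N_j\le2b .
\end{equation}
Let $\hat\iota_j$ be the smallest minimizer of $|\mu(\sigma i)-q_{j1}|$ over $i\in\{-H,\dots,H\}$. It is a function of $(n,q)$. By~\eqref{eq:good} and the bound on $\mu'$,
\begin{equation}\label{eq:window}
|\iota_j-\hat\iota_j|\le r:=\lceil300\eta\sqrt b\rceil .
\end{equation}

Now put $I_j=\indic\{\ell_j\le\eta,\ |\hat\iota_j|\le H-r-1\}$ and, for integers $u$,
\[
F(u)=\bigl\langle I_j\indic\{\iota_j=\hat\iota_j+u\}\bigr\rangle .
\]
On $\Omega$, the $\ell_j$ average at most $\eta/8$, so at most $D/8$ of them exceed $\eta$. Also $\Pr(|\iota_j|>H-2r-1)\le(4r+2)/(2H+1)\le1/8$ when $\eta_0$ is small and $K_0$ is large. With~\eqref{eq:window}, these facts give
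\begin{equation}\label{eq:mass}
F(\pm(r+1))\le\varepsilon\qquad\text{and}\qquad\sum_{|u|\le r}F(u)\ge\frac7{10}-\frac18-\frac18-\varepsilon\ge\frac14,
\end{equation}
where the last inequality holds for large $K_0$ by~\eqref{eq:eta}.

\subsubsection*{Step 3: a curvature inequality}

We show that for $|u|\le r$,
\begin{equation}\label{eq:three}
\bigl(F(u+1)+\varepsilon\bigr)\bigl(F(u-1)+\varepsilon\bigr)\ge e^{-5\eta}\bigl(F(u)-\varepsilon\bigr)_+^2 .
\end{equation}
Let $V_j$ and $\tilde V_j$ be the sums of $(2Z-1)Y$ over the unmasked records of stratum $j$ in the log and in the output. Define
\[
\Lambda_j(i)=\exp\bigl(\sigma iV_j-N_j\sigma^2i^2/2\bigr),\qquad
\tilde\Lambda_j(i)=\exp\bigl(\sigma i\tilde V_j-\tilde N_j\sigma^2i^2/2\bigr).
\]
Neither the assignment rule nor the conversion depends on $\iota$. So the actual likelihood of the log and the output is proportional to $\prod_j\Lambda_j(\iota_j)$. Given the log and the output, the $\iota_j$ are therefore independent, with probabilities proportional to $\Lambda_j$ on $\{-H,\dots,H\}$.

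Fix $u$ and put $i_j=\hat\iota_j+u$. When $I_j=1$, the indices $i_j$ and $i_j\pm1$ lie in $\{-H,\dots,H\}$. With $B=D^{1/6}$, define the truncated ratios
\[
v_j^\pm=\min\Bigl\{B,\frac{\Lambda_j(i_j\pm1)}{\Lambda_j(i_j)}\Bigr\},\qquad
w_j^\pm=\min\Bigl\{B,\frac{\tilde\Lambda_j(i_j)}{\tilde\Lambda_j(i_j\pm1)}\Bigr\}.
\]
Under the actual law, given the log and the output, the variables
\[
I_jw_j^\pm\bigl(v_j^\pm\indic\{\iota_j=i_j\}-\indic\{\iota_j=i_j\pm1\}\bigr)
\]
are independent, are bounded by $B^2$, and have nonpositive means. Under the ideal law, condition on $(\iota,n,q)$ and on the covariates and labels of the output. The variables
\[
I_j(w_j^\pm-1)\indic\{\iota_j=i_j\pm1\}
\]
are then independent and bounded by $B$. Their means are nonpositive, because on $\{\iota_j=i_j\pm1\}$ the ratio in $w_j^\pm$ is a likelihood ratio with the true parameter in its denominator. Applying (R2) to both families and adding gives
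\begin{equation}\label{eq:shift}
\bigl\langle I_jv_j^\pm w_j^\pm\indic\{\iota_j=i_j\}\bigr\rangle\le F(u\pm1)+2D^{-1/6}\le F(u\pm1)+\varepsilon .
\end{equation}

Next we bound the effect of truncation on $\{\iota_j=i_j\}$. The likelihood ratio $\Lambda_j(\iota_j\pm1)/\Lambda_j(\iota_j)$ has actual mean one. The ratio $\tilde\Lambda_j(\iota_j)/\tilde\Lambda_j(\iota_j\pm1)$ has ideal conditional mean $\exp(\tilde N_j\sigma^2)$, which is at most $e^2$ when $\tilde N_j\le2b$. By (R1) and Markov's inequality, the event that $j$ is regular and one of these four ratios exceeds $B$ has $\langle\cdot\rangle$-mass at most $(2+2e^2)/B\le17D^{-1/6}$.

Hence, outside a set of mass $\varepsilon$, a stratum with $I_j=1$ and $\iota_j=i_j$ is regular and has no ratio truncated. For such a stratum,~\eqref{eq:good} gives
\[
v_j^+v_j^-w_j^+w_j^-=\exp\{-(N_j-\tilde N_j)\sigma^2\}\ge e^{-5\eta}.
\]
Consequently
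\[
\bigl\langle I_j\indic\{\iota_j=i_j\}(v_j^+w_j^+)^{1/2}(v_j^-w_j^-)^{1/2}\bigr\rangle\ge e^{-5\eta/2}(F(u)-\varepsilon).
\]
The Cauchy--Schwarz inequality and~\eqref{eq:shift} now prove~\eqref{eq:three}.

\subsubsection*{Step 4: the contradiction}

Put $G=F+\varepsilon$ and
\[
g_0=\frac{\exp\{-5\eta(2r+2)^2\}}{4(2r+1)} .
\]
We first choose the constants so that $\eta g_0\ge2\varepsilon$. For large $K_0$ we have $\eta\sqrt K\ge1$, so $r=O(\eta\sqrt K)$. Thus $\eta g_0\ge c_1K^{-1/2}\exp(-C_1\eta^3K)$, with absolute constants $c_1,C_1$ that do not depend on $\eta_0$. Take $\eta_0$ small enough that $C_1\eta_0^3\le1/36$ and $C_1\eta_0\le c/2$. Then, by~\eqref{eq:eta},
\[
\eta g_0\ge c_1N^{-4/36}\qquad\text{and}\qquad\eta g_0\ge c_1K^{-1/2}e^{-c\eta^2K/2}.
\]
Now $D\ge N^{5/6}/3$ gives $D^{-1/6}\le2N^{-5/36}$, and $K^{1/2}e^{-c\eta^2K/2}\le K^{1/2}\exp(-c\eta_0^2K^{1/3}/2)$. So both terms of $\varepsilon$ are at most $\eta g_0/4$ once $K_0$ is large.

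If $|u|\le r$ and $G(u)\ge g_0$, then $F(u)-\varepsilon=G(u)-2\varepsilon\ge(1-\eta)G(u)\ge e^{-2\eta}G(u)$. In that case~\eqref{eq:three} becomes
\begin{equation}\label{eq:ratio}
\frac{G(u+1)}{G(u)}\ge e^{-9\eta}\,\frac{G(u)}{G(u-1)} .
\end{equation}
Let $u_*$ maximize $G$ over $|u|\le r$. By~\eqref{eq:mass}, we have $G(u_*)\ge1/(4(2r+1))\ge g_0$ and $G(\pm(r+1))\le2\varepsilon<g_0$. In particular $G(u_*)\ge G(u_*-1)$. Induction on $l$, using~\eqref{eq:ratio}, now shows for $1\le l\le r+1-u_*$ that
\[
\frac{G(u_*+l)}{G(u_*+l-1)}\ge e^{-9\eta l}\qquad\text{and}\qquad G(u_*+l)\ge G(u_*)e^{-9\eta l(l+1)/2}\ge g_0 .
\]
Here the last inequality uses $l\le2r+1$. Taking $l=r+1-u_*$ gives $G(r+1)\ge g_0$, a contradiction. \qed

\end{document}
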